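# A Model-Free Noncollaborative Protocol Achieves Every Coherence Level Above the Centralized Optimum in Strongly Connected Networks of Semilinear Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies δ-level coherent output synchronization under bounded disturbances when the agents know neither the network nor their own dynamics and cannot exchange messages. The agents are heterogeneous and linear up to a bounded Lipschitz nonlinearity. Their linear parts are stabilizable and have nonzero transfer matrices. If nonlinearities are present, the linear part of the network must also be detectable.

We construct one protocol, which uses only δ, the signal dimensions, a local clock and a distinct label for each agent. On every strongly connected graph, it achieves level δ whenever a noise-tolerant centralized controller with complete knowledge can uniformly guarantee some smaller level. For linear agents this threshold is exact: no noise-tolerant controller with bounded inputs does better. The same protocol works on arbitrary directed graphs for two classes of identical minimum-phase agents. These are solvability results, and the transients can be extremely large.

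## 1 Introduction

In the synchronization problem for multi-agent systems (MAS), each agent sees only a weighted sum of its differences with its neighbors and must use it to reach agreement. A protocol is scale-free if its design needs no information about the graph or its size. Adaptive gains give such protocols on directed graphs, based on relative states [2] or on an exchange of observer states [3].

Under persistent disturbances one usually asks for a small error. Funnel coupling [4], which is related to λ-tracking [5], prescribes this error for agents of relative degree one. Heterogeneous linear agents with known models and some information about the graph are treated in [6].

Stoorvogel, Saberi and Nojavanzadeh [1] require every local disagreement to stay eventually below a given δ, for any graph and without a known disturbance bound. They give a noncollaborative protocol for left-invertible minimum-phase agents of relative degree one with matched disturbances. They also propose a collaborative protocol for right-invertible minimum-phase agents. Both use a known model common to all agents. Their formulation leaves two questions open:

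- *Reachable levels:* Outside these classes, disturbances often cannot be attenuated arbitrarily well. Which values of δ can then be achieved?
- *Cost of missing information:* How much coherency is lost because the agents have no messages, no models, and no knowledge of the graph or the disturbance size?

The closest earlier results come from two other areas. Switching adaptive control stabilizes an unknown plant by searching through candidate controllers [7, 8]; the decentralized version in [9] relies on some communication among the stations. Signalling through the plant [10] lets decentralized periodic controllers approach centralized LQR performance [11], and $H_\infty$ performance under a relative degree condition [12]. The latter results need a known linear plant and compare with linear controllers. For peak errors that comparison is insufficient, since nonlinear controllers can outperform linear ones [13].

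This paper makes three contributions.

1. We show that the missing information costs nothing on strongly connected graphs. Under Assumption 1, one protocol achieves every level above the optimum $\delta^*$ of noise-tolerant centralized control (Theorem 1). The agents may be heterogeneous, unstable, non-minimum-phase and non-invertible, they may contain bounded nonlinearities, and the weights may have either sign.
2. For linear agents, no noise-tolerant controller with bounded inputs achieves a level below $\delta^*$, even if it knows the initial state and its settling time may depend on the disturbance (Theorem 2).
3. On arbitrary directed graphs, the same protocol achieves every $\delta>0$ for both agent classes of [1], with no condition on relative degree or uniform rank (Theorem 3).

Besides search and signalling, the proof uses the subset construction for games of incomplete information [14] and the idea that robustness makes finite abstractions complete [15]. Our way of spreading dissatisfaction through the network is related to trial-and-error learning [16] and beeping networks [17].

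Unlike the protocols in [1], ours is sampled, and its memory can grow finitely many times. It needs distinct labels and clocks that run at equal rates, although their offsets are arbitrary.

### Preliminaries on graph theory

We write $\|\cdot\|$ for the Euclidean norm. For a vector stacked over the agents, $|v|=\max_i\|v_i\|$ and $\|v\|_\infty=\sup_t|v(t)|$. On other spaces, $|\cdot|$ is a fixed norm. Signals are measurable and locally bounded.

The graph of a real matrix $L=[\ell_{ij}]$ has an edge from $j$ to $i\ne j$ when $\ell_{ij}\neq0$. Its strongly connected *components* can be ordered so that edges between components point forward. Suppose $L$ is the Laplacian of a graph with nonnegative weights. Then the diagonal block $L_{\mathcal C}$ of a component $\mathcal C$ is invertible whenever some edge enters $\mathcal C$.

## 2 Problem formulation

Consider the agents

$$\dot x_i=A_ix_i+B_iu_i+\psi_i(x_i,w_i),\qquad y_i=C_ix_i,\qquad i=1,\dots,N, \tag{1}$$

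with $u_i\in\mathbb R^{m_i}$ and $y_i\in\mathbb R^p$. Each $\psi_i$ is continuous. It is also bounded and globally Lipschitz in $x_i$, uniformly for $w_i$ in bounded sets. An agent is *linear* if $\psi_i=E_iw_i$. We put $G_i(s)=C_i(sI-A_i)^{-1}B_i$.

The disagreement at agent $i$ is

$$\zeta_i=\sum_{j=1}^N\ell_{ij}y_j, \tag{2}$$

where $L$ is any real matrix. Laplacian, pinned and signed networks are special cases.

Let $A=\operatorname{diag}(A_i)$, $B=\operatorname{diag}(B_i)$ and $C=(L\otimes I)\operatorname{diag}(C_i)$. With process noise $\nu$ and sensor noise $n$, the network is

$$\dot x=Ax+Bu+\psi(x,w)+\nu,\qquad \zeta=Cx,\qquad z=\zeta+n,\qquad w(t)\in\mathcal W, \tag{3}$$

where $\mathcal W=\{w:|w|\le W\}$. Agent $i$ measures only $z_i$. The setting of [1] has $\nu=0$ and $n=0$.

**Definition 1.** A solution achieves *δ-level coherent output synchronization* if $|\zeta(t)|\le\delta$ for all sufficiently large $t$.

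Our benchmark is a designer who knows all of (3), measures all of $z$ and controls all of $u$.

**Definition 2.** A level $\gamma$ is *attainable* if for every $R>0$ there exist $\eta,U,T>0$ and a causal map $K$ from signals $z$ to signals $u$ with $\|u\|_\infty\le U$, having the following property. Every solution of (3) with $u=K(z)$, on any interval $[0,t_1)$, for which
$$|x(0)|\le R,\qquad \|\nu\|_\infty\le\eta,\qquad \|n\|_\infty\le\eta,$$
satisfies $|\zeta(t)|\le\gamma$ for $t\ge T$. The infimum of the attainable levels is denoted by $\delta^*(W)$.

The map $K$ may be nonlinear, time-varying and infinite-dimensional, and $\eta$ may be arbitrarily small. Solutions always exist, because holding $z$ constant on short intervals is an admissible choice of $n$. A stabilizing linear controller fits the definition once its output is saturated at a level it never reaches.

Agent $i$ is switched on at an unknown time $t_i\ge0$. It applies zero input before then and has the local clock $t-t_i$. We write $\Delta=\max_it_i$. Each agent also has a label $\theta_i\in[0,1)$. The labels are distinct and otherwise arbitrary, so they can be drawn independently at random.

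**Problem 1.** Given $\delta>0$, find a protocol that computes $u_i$ from $z_i$, $\delta$, $m_i$, $p$, $\theta_i$ and the local clock, and that achieves δ-level coherent output synchronization with bounded inputs whenever $\delta>\delta^*(W)$.

## 3 Protocol design

We work under the following assumption.

**Assumption 1.**

1. Each $(A_i,B_i)$ is stabilizable and $G_i\not\equiv0$.
2. Either all agents are linear, or the pair $(C,A)$ in (3) is detectable.

**Remark 1.** Detectability holds if all $A_i$ are Hurwitz, as in Hopfield and Wilson–Cowan models. It also holds if $L$ is invertible and each $(C_i,A_i)$ is detectable. For linear agents we replace (3) by its quotient by the unobservable subspace. This quotient is stabilizable and observable and has the same attainable levels. In particular, $\delta^*(W)$ is finite under Assumption 1.

Call a map *rational piecewise affine* if it is affine with rational coefficients on each of finitely many pieces, each defined by finitely many strict or weak rational linear inequalities.

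A *digital controller* consists of a rational period $\tau>0$ and two such maps $f^0,f^1:\mathbb R^q\times\mathbb R^p\to\mathbb R^q$. Its state $\chi$ starts at zero. At each tick, that is, every $\tau$ time units, $\chi$ is replaced by $f^0(\chi,z_i)$ or $f^1(\chi,z_i)$. Its output consists of the first $m_i$ entries of $\chi$, padded with zeros if necessary.

A *plan* is a step function on $[0,1)$, with finitely many rational breakpoints, whose values are digital controllers. There are countably many plans. Fix a sequence $\mathcal P_1,\mathcal P_2,\dots$ in which every plan occurs in arbitrarily long consecutive runs.

Finally, define $b_i:[0,1)\to\mathbb R^{m_i}$ to be the $r$th unit vector on the $r$th of $m_i$ equal subintervals. The protocol is as follows, with all times read on the local clock.

> **Schedule.** For $k\ge2$, put $\mu_k=(k!)^4$, $T_2=0$, and
> $$S_k=T_k+k(k^2+1),\qquad M_k=S_k+k^3\mu_k,\qquad T_{k+1}=M_k+k^3\mu_k .$$
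> Epoch $k$ is $[T_k,T_{k+1})$. Its initial part $[T_k,S_k)$ consists of slots $s=1,\dots,k^2+1$, each of length $k$. Initially the agent has a counter $c_i=0$ and no running controller. Its input is the output of its running controller, if any, plus the beeps below.
>
> **Alert.** In epoch $k$, the agent is alerted from the outset if it has no running controller at $T_k$. It is alerted from slot $s+1$ onward if $\|z_i\|>e^{s\mu_k}$ at some time in a slot $s\le k^2$. Alerts expire with the epoch.
>
> **Beep.** An alerted agent beeps in every slot $s\le k^2$ with $s\equiv\lfloor k\theta_i\rfloor \pmod k$. A beep is the input $ke^{s\mu_k}b_i$, started at the midpoint of the slot.
>
> **Restart.** At $S_k$, an alerted agent increases $c_i$ by one and replaces its controller by $\mathcal P_{c_i}(\theta_i)$. The new controller uses $f^0$ before $M_k$ and $f^1$ afterwards.
>
> **Stop.** A controller started in epoch $k$ is stopped at a tick, before its new output is applied, in either of these cases:
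> - The tick is before $T_{k+1}$ and the new state has $\|\chi\|>e^{k^3\mu_k}$.
> - The tick is not before $T_{k+1}$, and either the new state has $\|\chi\|>k$ or $\|z_i\|>\delta$ has occurred since $T_{k+1}$.

The inputs are piecewise constant, with finitely many jumps in bounded intervals. Hence the closed loop has a unique solution for all time.

**Theorem 1.** *Let the MAS (1), (2) satisfy Assumption 1, let its graph be strongly connected, and let $\delta>\delta^*(W)$. Then there exists $\eta_0>0$ such that the following holds for all initial states, start times and distinct labels, and all signals with $\|w\|_\infty\le W$ and $\|\nu\|_\infty,\|n\|_\infty\le\eta_0$.*

*Each agent restarts only finitely often. The inputs and the states of the digital controllers are bounded, and $|z(t)|\le\delta$ for all sufficiently large $t$. In particular, for $n=0$ the protocol achieves δ-level coherent output synchronization.*

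The proof uses five lemmas. The first three show that some plan succeeds, and the last two show that the agents settle. The first three are existence statements, so their constructions may use full knowledge of the network.

For later use we state them for any component $\mathcal C$. A *model* for $\mathcal C$ is a system of the form (3), with inputs $u_i$ and outputs $\zeta_i$ for $i\in\mathcal C$, such that:

- $(A,B)$ is stabilizable and $(C,A)$ is detectable;
- $\mathcal W$ is compact, and $\psi$ is continuous, bounded and Lipschitz in $x$ uniformly in $w\in\mathcal W$;
- block $(i,j)$ of $C(sI-A)^{-1}B$ is $\ell_{ij}G_j(s)$, with $G_j\not\equiv0$.

Below, the constants $c$ and those in $O(\cdot)$ do not depend on the step size $h$ or on the start times.

**Lemma 1.** *Let $\gamma$ be attainable for a model, and let $R>0$. There exist $\eta,U,T,R_1>0$ such that, for every sufficiently small rational $h>0$, some finite automaton has the following property.*

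*It reads vectors $o_0,o_1,\dots$ with entries in $h\mathbb Z$ and treats all but finitely many such vectors alike. It produces rational commands with $u_0=0$ and $|u_l|\le U+1$, where $u_l$ depends only on $o_0,\dots,o_{l-1}$.*

*Suppose $\xi_0,\dots,\xi_l$ have entries in $h^2\mathbb Z$ and $|\xi_0|\le R$. Suppose also that for each $j<l$ there is a signal $w_j$ with values in $\mathcal W$ such that*

$$|o_j-C\xi_j|\le\frac\eta2,\qquad \Big|\xi_{j+1}-\xi_j-\int_0^h\big[A\xi_j+Bu_j+\psi(\xi_j,w_j(t))\big]dt\Big|\le\frac{h\eta}2. \tag{4}$$

*Then $|\xi_l|\le R_1$. If $lh>T$, then also $|C\xi_l|\le\gamma+ch$.*

*Proof:* Take $K,\eta,U,T$ from Definition 2. All solutions covered by that definition satisfy a common bound $|x|\le R_2$, with $R_2\ge R$. On $[0,T]$ this follows from the bound on $u$. For later times, choose $H$ with $A-HC$ Hurwitz and write
$$\dot x=(A-HC)x+H\zeta+Bu+\psi+\nu .$$
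Put $R_1=R_2+1$.

We first construct a strategy with unbounded memory. Feed $K$ the signal that equals $o_j$ on $[jh,(j+1)h)$, and call its output $u^\circ$. Let $\bar u_0=0$, and let $\bar u_j$ be the average of $u^\circ$ over $[(j-1)h,jh)$. Let $u_j$ be $\bar u_j$ rounded to the grid of mesh $h$. Viewing $\bar u$ as a step function, we have
$$J(t)=\int_0^t(u^\circ-\bar u)\,ds,\qquad |J(t)|\le3Uh .$$

We prove the two bounds by induction on $l$. Suppose $|\xi_j|\le R_1$ for $j<l$. By (4), there is a continuous curve $\xi$ with $\xi(jh)=\xi_j$ that satisfies, on the $j$th interval,
$$\dot\xi=A\xi_j+Bu_j+\psi(\xi_j,w)+\epsilon_j,\qquad |\epsilon_j|\le\eta/2 .$$
Here $w$ is the concatenation of the $w_j$. Put $x=\xi+BJ$. On the same interval $x-\xi_j=O(h)$, and so
$$\dot x=Ax+Bu^\circ+\psi(x,w)+\epsilon_j+O(h),\qquad |o_j-Cx|\le\eta/2+O(h).$$
For small $h$, therefore, $x$ is one of the solutions in Definition 2. Since $x(lh)-\xi_l=O(h)$, both bounds hold for $\xi_l$.

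It remains to make the memory finite. For a history $\omega=(o_0,\dots,o_{l-1})$, let $\Xi(\omega)$ be the set of all $\xi_l$ that are possible under this strategy. If this set is nonempty, assign to $\omega$ the *type*
$$\big(\Xi(\omega),\ u_l,\ \min\{l,\lfloor T/h\rfloor+1\}\big).$$
There are finitely many types, since $\Xi(\omega)$ lies in a bounded part of a grid. Choose one representative history for each type.

The states of the automaton are the types and a sink with command zero. It starts at the type of the empty history. In a state with representative $\omega$, it issues the second entry of the type. On reading $o$, it moves to the type of $\omega o$, or to the sink if $\Xi(\omega o)$ is empty. All but finitely many $o$ lead to the sink.

The set $\Xi(\omega o)$ is determined through (4) by $\Xi(\omega)$, the current command and $o$. By induction, every sequence satisfying (4) under the automaton has $\xi_l$ in the first entry of the current type. The third entry is $\min\{l,\lfloor T/h\rfloor+1\}$. The bounds proved for the representatives therefore apply. ∎

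The next lemma lets one agent, the *hub*, act as a centralized controller. Messages travel as output pulses of height of order $\sqrt h$. These are small compared with δ, but large compared with what the disturbance can do in time $h$.

**Lemma 2.** *Consider a model, a hub in $\mathcal C$ and given start times. For every sufficiently small $h$ with rational square root, the following scheme can be realized by digital controllers.*

*Agent $i$ starts its controller at time $S+t_i$, where $S$ is arbitrary. The controllers apply zero input before $t^\circ=S+\Delta+1$. Frame $l$ is $[t^\circ+lh,t^\circ+(l+1)h)$, and $x_l$ is the state at its beginning. In frame $l$ the agents hold commands $\tilde u_l$, with $\tilde u_0=0$. The hub obtains a vector $\tilde z_l$, computes $u_{l+1}$ from this vector and its memory by any rational piecewise affine rule, and distributes the result.*

*Put $\rho_l=1+|x_l|+|\tilde u_l|+|u_{l+1}|$. If $\|\nu\|_\infty,\|n\|_\infty\le h$, then*

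$$|\tilde z_l-Cx_l|+|\tilde u_{l+1}-u_{l+1}|+\sup_{\text{frame }l}|z-Cx_l|\le c\sqrt h\,\rho_l, \tag{5}$$

$$\Big|x_{l+1}-x_l-\int_{\text{frame }l}\big[Ax_l+B\tilde u_l+\psi(x_l,w(t))\big]dt\Big|\le ch^2\rho_l. \tag{6}$$

*Apart from the memory of the hub's rule, the controller states are bounded by $\rho_l$ times a constant that depends on $h$ and the start times.*

*Proof:* Fix directed paths from every agent to the hub and back. Carrying the entries of all $z_i$ to the hub, and then the entries of $u_{l+1}$ to their owners, takes a fixed number of transmissions. Each transmission moves one real number along one edge.

Divide the frame into equal subintervals, one per transmission, with an idle one at each end. Every agent samples $z_i$ at the midpoint of the first subinterval. New commands take effect, and stored messages are erased, at the start of the next frame.

Take $\pi_j$, $y_j^\pi$ and $s_j$ from Lemma 6 in the appendix. To send a number $m$ to agent $i$, agent $j$ adds $\sqrt h\,m\,\pi_j$ to its input, starting at the midpoint of the relevant subinterval. Agent $i$ samples $z_i$ at the quarter point $t'$ and at the time $t''$ that lies $s_j$ after the midpoint. It decodes
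$$\tilde m=h^{-1/2}g^{\mathsf T}\big(z_i(t'')-z_i(t')\big).$$
Since $\ell_{ij}\ne0$ and $\|y_j^\pi(s_j)\|>1/2$, we can choose a rational $g$ with $\|g\|\le c$ and
$$|g^{\mathsf T}\ell_{ij}y_j^\pi(s)-1|\le h$$
for all $s$ near $s_j$.

Choose a rational period $\tau\le h^2$ that divides all the times in this schedule. Take it so small that the last inequality holds for $|s-s_j|\le\tau$. Each agent first waits a fixed number of ticks, chosen so that its frames begin early by less than $\tau$. The scheme needs only finite counters and rational linear operations, so it is realized by digital controllers.

For the estimates, write $x=x^s+x^p$, where $x^p$ is the zero-state response of the linear part to the pulses of the current frame. Since $\psi$ is bounded, $x^s-x_l=O(h\rho_l)$ until the commands change.

Suppose the numbers sent so far, including $m$, are $O(\rho_l)$. The completed pulses then contribute $O(h^2\rho_l)$ to $x^p$. Hence, for some $s$ with $|s-s_j|\le\tau$,
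$$z_i(t'')-z_i(t')=\sqrt h\,m\,\ell_{ij}y_j^\pi(s)+O(h\rho_l).$$
This gives $\tilde m=m+O(\sqrt h\rho_l)$. By induction over the transmissions, all messages are $O(\rho_l)$ and arrive with error $O(\sqrt h\rho_l)$.

In particular $\tilde u_{l+1}=O(\rho_l)$, so the estimate on $x^s$ holds throughout the frame. A pulse changes $\zeta$ by $O(\sqrt h\rho_l)$. This proves (5) and the bound on the controller states.

Outside the pulses, $x-x_l=O(h\rho_l)$. The pulses last $O(h^2)$ in total and $\psi$ is bounded. Thus replacing $\psi(x,w)$ by $\psi(x_l,w)$ changes its integral over the frame by $O(h^2\rho_l)$. The noise $\nu$, the early change of commands and the final value of $x^p$ contribute the same order. Integrating the equation for $x^s$ gives (6). ∎

**Lemma 3.** *Suppose a model has an attainable level $\gamma<\delta$. There exists $h>0$ such that, for any start times, there are digital controllers $\mathcal D_i$, $i\in\mathcal C$, and a constant $c_*$ with the following property.*

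*Let agent $i$ start $\mathcal D_i$ at time $S+t_i$ and change from $f^0$ to $f^1$ at time $M+t_i$. The controllers apply zero input before $t^\circ=S+\Delta+1$. If $\|\nu\|_\infty,\|n\|_\infty\le h$ and $M-S\ge c_*\log(2+|x(t^\circ)|)$, then:*

1. *$\|\chi_i(t)\|\le c_*(1+|x(t^\circ)|)$ at all times;*
2. *$\|\chi_i(t)\|\le c_*$ and $\|z_i(t)\|\le\delta$ for $t\ge M+c_*$.*

*Proof:* We use Lemma 2 and specify the hub's rule in two stages.

For the first stage, choose rational matrices such that
$$\mathcal A=\begin{pmatrix}A&B\hat F\\ \hat HC&\hat A\end{pmatrix}$$
is Hurwitz. This is possible because the model is stabilizable and detectable and the Hurwitz property is open. A quadratic Lyapunov function gives a norm $\|\cdot\|_*$ and $\lambda>0$ with $\|I+h\mathcal A\|_*\le1-2\lambda h$ for small $h$. While it uses $f^0$, the hub computes
$$\hat x_{l+1}=\hat x_l+h(\hat A\hat x_l+\hat H\tilde z_l),\qquad u_{l+1}=\hat F\hat x_{l+1},$$
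with $\hat x_0=0$ and $u_0=0$.

Put $X_l=(x_l,\hat x_l)$ and $\beta_l=1+\|X_l\|_*$. We claim that $|\tilde u_l-u_l|\le h^{1/4}\beta_l$, which is true for $l=0$. Suppose it holds for $l$. By (5), $|u_{l+1}|\le c\beta_l+ch^{3/2}\rho_l$, so $\rho_l\le c\beta_l$. Now (5), (6) and the boundedness of $\psi$ give
$$\|X_{l+1}-(I+h\mathcal A)X_l\|_*\le ch+ch^{5/4}\beta_l .$$
For small $h$ this implies $\beta_l\le2\beta_{l+1}$, and (5) proves the claim for $l+1$. It also implies $\|X_{l+1}\|_*\le(1-\lambda h)\|X_l\|_*+ch$. Therefore
$$\|X_l\|_*\le e^{-\lambda hl}\|X_0\|_*+c/\lambda. \tag{7}$$

The second stage begins the first time the hub computes a command using $f^1$. It sends the command zero and erases $\hat x$. We renumber the next frame as frame $0$. If $c_*$ is large enough, then (5)–(7) give
$$|x_0|\le R-1,\qquad |\tilde u_0|\le c\sqrt h,$$
with $R$ independent of $h$.

Apply Lemma 1 with this $R$. The hub runs the resulting automaton on $o_l$, the rounding of $\tilde z_l$ to the grid of mesh $h$. Only finitely many values of $o_l$ need to be distinguished, so this rule is rational piecewise affine.

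Let $\xi_l$ be the rounding of $x_l$ to the grid of mesh $h^2$. Suppose that (4) holds for $j<l$ and that $|\tilde u_l-u_l|\le h^{1/4}$. Lemma 1 gives $|\xi_l|\le R_1$, so $\rho_l\le c$. By (5) and (6), the left sides of (4) for $j=l$ are $O(\sqrt h)$ and $O(h^{5/4})$. Also $|\tilde u_{l+1}-u_{l+1}|=O(\sqrt h)$. For small $h$ the induction therefore continues for all $l$.

For $lh>T$, Lemma 1 and (5) give $|z|\le\gamma+O(\sqrt h)$ in frame $l$. Fix $h$ so small that this is at most δ. The bounds on $\chi_i$ follow from (7), from $\rho_l\le c$ in the second stage, and from Lemma 2. ∎

We now turn to the protocol itself.

**Lemma 4.** *Consider a solution of the MAS under the protocol, with $w$, $\nu$ and $n$ bounded and all $G_j\not\equiv0$. For all sufficiently large $k$ and all $s\le k^2$, agent $i$ observes $\|z_i\|>e^{s\mu_k}$ in slot $s$ if and only if some agent $j$ with $\ell_{ij}\ne0$ beeps in slot $s$.*

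*Proof:* For large $k$ the numbers $\lfloor k\theta_j\rfloor$ are distinct, so at most one agent beeps in slot $s$. For $k>2\Delta+2$, this beep lies inside slot $s$ on every clock.

Consider the inputs applied up to the end of slot $s$ of agent $i$. No agent has yet reached $S_k$, because of the spare slot $k^2+1$. By the stopping rule, all controller outputs so far are at most $e^{(k-1)^3\mu_{k-1}}\le e^{\mu_k/k}$. The beeps of earlier epochs obey the same bound. Earlier beeps of epoch $k$ are at most $ke^{(s-1)\mu_k}$.

The elapsed time is at most $S_k+\Delta=o(\mu_k)$, and $\psi$ is bounded. By variation of constants, everything except the beep in slot $s$ contributes to $z_i$ at most
$$e^{(s-1)\mu_k+o(\mu_k)}<e^{s\mu_k},$$
uniformly in $s$. This proves the "only if" part.

A beep by agent $j$ adds $\ell_{ij}ke^{s\mu_k}$ times the zero-state response of $G_j$ to $b_j$. That response is a fixed function. It is not identically zero, as one sees on the subinterval belonging to the first nonzero column of $G_j$. If $\ell_{ij}\ne0$, the added term exceeds $2e^{s\mu_k}$ at some time, for large $k$. ∎

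**Lemma 5.** *Consider a solution as in Lemma 4 and a component $\mathcal C$. Assume that every agent outside $\mathcal C$ with an edge into $\mathcal C$ restarts finitely often. Assume also that along this solution the signals of $\mathcal C$ satisfy the equations of a model with an attainable level below δ, with noises bounded by the $h$ of Lemma 3.*

*Then each $i\in\mathcal C$ restarts finitely often, $u_i$ and $\chi_i$ are bounded, and $\|z_i(t)\|\le\delta$ for large $t$.*

*Proof:* An agent that beeps in an epoch also restarts in that epoch. Hence, for large $k$, no beep reaches $\mathcal C$ from outside.

Fix a large $k$. If all agents of $\mathcal C$ have running controllers at their times $T_k$, then by Lemma 4 none can be the first to become alerted. Otherwise some agent is alerted from the outset. By Lemma 4, each block of $k$ slots carries the alert at least one edge further. Since $k\ge N$, all of $\mathcal C$ is alerted before $S_k$. Thus in each late epoch either all agents of $\mathcal C$ restart or none does.

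Suppose they restart infinitely often. Their counters then eventually have constant differences and advance together by one. Because the labels are distinct, some plan assigns the controller $\mathcal D_i$ of Lemma 3 to $\theta_i$ for every $i\in\mathcal C$. That plan has arbitrarily long runs. So there are arbitrarily late epochs $k$ in which every $i\in\mathcal C$ starts $\mathcal D_i$.

Take such an epoch and put $t^\circ=S_k+\Delta+1$. The inputs of $\mathcal C$ before $t^\circ$ are at most $2ke^{k^2\mu_k}$, and $t^\circ=o(\mu_k)$. For large $k$, the state of the model therefore satisfies $|x(t^\circ)|\le e^{(k^2+1)\mu_k}$. It follows that, for large $k$,
$$c_*\log(2+|x(t^\circ)|)\le M_k-S_k,\qquad c_*(1+|x(t^\circ)|)\le e^{k^3\mu_k},$$
and also $c_*\le k$ and $M_k+c_*\le T_{k+1}$.

Consider the first stop, beep or restart in $\mathcal C$ after these controllers have started. Lemma 3 applies up to that time, so the event is not a stop. A beep or restart requires an alert, which by Lemma 4 requires an earlier stop or beep in $\mathcal C$. Hence no such event occurs, contradicting the infinitely many restarts.

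So each agent of $\mathcal C$ restarts finitely often and beeps finitely often. Its last controller is never stopped, since a stop would cause another restart. The remaining claims follow from the stopping rule. ∎

*Proof of Theorem 1:* The whole network is one component. By Assumption 1 and Remark 1, either (3) or its observable quotient is a model for it. Since $\delta>\delta^*(W)$, this model has an attainable level below δ. Choose $\eta_0$ so that the noises in the model are bounded by the $h$ of Lemma 3, and apply Lemma 5. ∎

## 4 Optimality for linear agents

Definition 2 requires a settling time and an input bound that are uniform over the disturbances. Definition 1 does not. The next theorem shows that for linear agents this makes no difference to the optimal level.

**Theorem 2.** *Let the agents be linear and satisfy Assumption 1. Let $K$ be any causal controller for which the loop with (3) has a unique solution on every interval $[0,t]$. Suppose there exists $\eta>0$ with the following property: for $x(0)=0$ and all signals with $\|w\|_\infty\le W$ and $\|\nu\|_\infty,\|n\|_\infty\le\eta$, the input is bounded and $|\zeta(t)|\le\delta$ for large $t$. Then $\delta\ge\delta^*(W)$.*

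Together with Theorem 1, this shows that on a strongly connected graph the protocol succeeds above $\delta^*(W)$, while every noise-tolerant controller with bounded inputs fails below it. We make no claim at equality.

*Proof:* We work in the observable quotient, where $\psi=Ew$. Choose $F$ and $H$ so that $A_F=A+BF$ and $A_H=A-HC$ are Hurwitz. For any input, define
$$\dot{\hat x}=A\hat x+Bu+Hr,\quad \hat x(0)=0,\qquad r=z-C\hat x,\qquad v=u-F\hat x. \tag{8}$$
Then $z=\Phi(r,v)$, where
$$\Phi(r,v)(t)=r(t)+\int_0^tCe^{A_F(t-s)}\big(Bv(s)+Hr(s)\big)ds .$$

Fix a small $\epsilon>0$, and consider only data with $\|n\|_\infty\le\epsilon$ and $\nu=Hn$. Let $e_w$ solve $\dot e_w=A_He_w+Ew$ with $e_w(0)=0$. Then $x=\hat x+e_w$ and $r=Ce_w+n$. Let $\mathcal R$ be the set of all signals $r$ obtained in this way.

If two pairs $(w,n)$ give the same $r$ on $[0,t]$, then the same $(u,\hat x)$ solves the loop for both. By uniqueness, $v$ is a causal function of $r\in\mathcal R$. On each solution $v$ is bounded, because $u$ and $\zeta$ are bounded and $(C,A)$ is observable.

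We claim that there exist data $(w_*,n_*)$, a time $t_*$ and a number $V$ such that
$$|v(t)|\le V,\qquad |\zeta(t)|\le\delta\qquad(t>t_*) \tag{9}$$
for all data that agree with $(w_*,n_*)$ on $[0,t_*]$. Otherwise, any finite piece of data could be extended to produce a later time at which $|v|>k$ or $|\zeta|>\delta$. Doing this for $k=1,2,\dots$, at times tending to infinity, gives one admissible pair $(w,n)$ that contradicts the hypothesis.

Given $\tilde r\in\mathcal R$, append data that generate it to $(w_*,n_*)$ at time $t_*$. This gives
$$r(t_*+s)=Ce^{A_Hs}e_{w_*}(t_*)+\tilde r(s),\qquad s>0 .$$
Hence $Q(\tilde r)(s)=v(t_*+s)$, with value zero at $s=0$, defines a causal map bounded by $V$. The difference between $z(t_*+s)$ and $\Phi(\tilde r,Q(\tilde r))(s)$ decays to zero and does not depend on $\tilde r$. By (9), there exists $T_1$ such that
$$|\Phi(\tilde r,Q(\tilde r))(s)|\le\delta+2\epsilon\qquad\text{for all }s\ge T_1,\ \tilde r\in\mathcal R. \tag{10}$$
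Extend $Q$ causally to all signals, letting it output zero as soon as its argument is no longer the restriction of a member of $\mathcal R$.

We now verify Definition 2. Given $R$, use the observer (8) and the control
$$u(t)=F\hat x(t)+Q(\phi r)(t-\epsilon_1),\qquad \phi(t)=\min\{1,t/T_2\}.$$
The last term of $u$ is zero for $t<\epsilon_1$. The small delay $\epsilon_1>0$ makes this a well-defined causal map of $z$.

Let $|x(0)|\le R$, and let the noises be bounded by $\eta_1\le\min\{1,\epsilon\}$. The error $e=x-\hat x$ satisfies $\dot e=A_He+Ew+\nu-Hn$. It is therefore bounded by a constant $c_R$, whatever the input. Moreover,
$$\tfrac{d}{dt}(\phi e)=A_H\phi e+E\phi w+\dot\phi e+\phi(\nu-Hn),\qquad (\phi e)(0)=0 .$$
Consequently $\phi r=Ce_{\phi w}+O(c_R/T_2+\eta_1)$. For large $T_2$ and small $\eta_1$ this signal lies in $\mathcal R$, so (10) applies to it.

The delay changes the value of $\Phi$ by $O(V\epsilon_1)$. The remaining term $\Phi((1-\phi)r,0)$ decays uniformly. For small $\epsilon_1$, we obtain $|\zeta|\le\delta+5\epsilon$ after a uniform time. The inputs are uniformly bounded, so the controller can be saturated without effect. Thus $\delta+5\epsilon$ is attainable for every small $\epsilon$. ∎

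## 5 Arbitrary directed graphs

Strong connectivity cannot be dropped from Theorem 1, as Section 6.2 shows. It is not needed for the agent classes of [1].

**Theorem 3.** *Let $L$ be the Laplacian of any directed graph with nonnegative weights. Let the agents share a stabilizable and detectable linear part $(A_0,B_0,C_0)$, and put*
$$\Sigma(s)=\begin{pmatrix}sI-A_0&-B_0\\ C_0&0\end{pmatrix}.$$
*Assume one of the following:*

1. *$\Sigma(s)$ has full row rank for $\operatorname{Re}s\ge0$ (right-invertible and minimum-phase).*
2. *$\Sigma(s)$ has full column rank for $\operatorname{Re}s\ge0$ (left-invertible and minimum-phase), and every $\psi_i$ takes values in $\operatorname{Im}B_0$.*

*Let $\nu=0$ and $n=0$. Then for every $\delta>0$, every bounded disturbance, and all initial states, start times and distinct labels, the protocol achieves δ-level coherent output synchronization with bounded inputs and finitely many restarts.*

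*Proof:* Either rank condition implies that the common transfer matrix is nonzero. Put $D=I$ in case 1 and $D=B_0$ in case 2.

We treat the components in order. Suppose the conclusion holds for all components before $\mathcal C$, so that their inputs are bounded. The vector $\xi$ with blocks $\xi_i=\sum_j\ell_{ij}x_j$, $i\in\mathcal C$, satisfies
$$\dot\xi=(I\otimes A_0)\xi+(L_{\mathcal C}\otimes B_0)u_{\mathcal C}+(I\otimes D)d,\qquad \zeta_{\mathcal C}=(I\otimes C_0)\xi .$$
Here $d$ is bounded, and it collects the terms $\psi_j$ and the inputs of earlier components.

If an edge enters $\mathcal C$, then $L_{\mathcal C}$ is invertible. Otherwise $\xi$ and $d$ lie in the range of $L_{\mathcal C}\otimes I$. Factor $L_{\mathcal C}=L_1L_2$, with $L_1$ of full column rank and $L_2$ of full row rank. In both cases we can write $\xi=(L_1\otimes I)\bar x$, where
$$\dot{\bar x}=(I\otimes A_0)\bar x+(L_2\otimes B_0)u_{\mathcal C}+(I\otimes D)\bar d,\qquad \zeta_{\mathcal C}=(L_1\otimes C_0)\bar x,$$
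and $\bar d$ is bounded. This is a model for $\mathcal C$. If $L_{\mathcal C}=0$, it has dimension zero and the zero controller serves in Lemma 3.

Let $K_0$ be a controller from Lemma 7 in the appendix, and let $\dagger$ denote the pseudoinverse. The feedback $u_{\mathcal C}=(L_2^\dagger L_1^\dagger\otimes K_0)z_{\mathcal C}$ splits the model into copies of the loop in that lemma. Hence every positive level is attainable, and Lemma 5 completes the induction. ∎

## 6 Examples

### 6.1 Non-minimum-phase agents

Take two agents joined in both directions with unit weights, and let
$$\dot p_i=-p_i+u_i,\qquad \dot y_i=-y_i+2p_i-u_i+w_i .$$
Their transfer function is $(1-s)/(1+s)^2$, so neither design in [1] applies. We show that $\delta^*(W)=W$.

Put $Y=y_1-y_2$, $P=p_1-p_2$, $\omega=w_1-w_2$ and $q=Y+P$. Then $|\zeta|=|Y|$ and
$$\dot q=q-2Y+\omega .$$
Suppose $\gamma<W$ were attainable. From time $T$ onward, let $\omega=\pm2W$ with the sign of $q(T)$. Then $|q|$ grows without bound. This is impossible, since the agents are stable and their inputs are bounded.

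Conversely, a centralized controller can reconstruct $P$ from its own inputs with exponentially decaying error. For $\beta>1/2$, let it apply
$$u_1-u_2=2P-Y+\kappa(Y-\beta q).$$
With $\sigma=Y-\beta q$, we get
$$\dot q=-(2\beta-1)q-2\sigma+\omega,\qquad \dot\sigma=-\kappa\sigma+\omega-\beta\dot q .$$
For large $\kappa$ this loop is stable, and the ultimate bound on $|Y|$ is at most $2W\beta/(2\beta-1)+O(1/\kappa)$. Taking $\beta$ and then $\kappa$ large brings this arbitrarily close to $W$.

The protocol therefore achieves every $\delta>W$ for this network, without knowing the model or $W$.

### 6.2 Necessity of the restrictions

*Strong connectivity.* Let agents 1 and 2 have $\dot x_i=-x_i+u_i+E_iw_i$ and $y_i=(x_i,0)$. Let agent 3 have $\dot x_3=-x_3+u_3$ and $y_3=(0,x_3)$. Take $\zeta_1=-\zeta_2=y_1-y_2$ and $\zeta_3=y_3-y_1$.

For both $(E_1,E_2)=(0,1)$ and $(E_1,E_2)=(1,0)$ we have $\delta^*=0$, using high gain at the disturbed agent. Start from zero, and apply $w_2=W$ in the first network and $w_1=-W$ in the second. Agents 1 and 2 see the same signals in both networks, so the difference between the two trajectories $x_1$ tends to $W$. Since $\|\zeta_3\|\ge|x_1|$, every model-free noncollaborative protocol fails on one of the two networks when $W>2\delta$.

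*Labels.* Take single integrators $\dot y_i=u_i+w_i$ with $\zeta_1=\zeta_2=y_1-y_2$, for which $\delta^*=0$. Identical deterministic protocols with equal start times give $u_1=u_2$. Then $\dot\zeta_1=w_1-w_2$, and no level can be guaranteed.

*Behavior below the threshold.* Theorem 1 gives no boundedness when $\delta<\delta^*$, and this cannot be repaired. Let $m_i=p$, and consider a noise-free solution with $u$, $\zeta$ and $\dot\zeta$ bounded. Single integrators on the same graph reproduce it, with $y=(L^\dagger\otimes I)\zeta$ and the bounded disturbance $w=\dot y-u$. For those agents $\delta^*=0$. Hence, under any protocol that solves Problem 1 on that graph, each such bounded solution must achieve level δ.

### 6.3 The collaborative protocol of [1]

Theorem 3 does not rely on [1, Theorem 2]. In fact, the protocol in that theorem can fail from some initial protocol states. For $A=0$ and $B=C=E=1$, with observer Riccati solution $Q=1$, it reads
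$$\dot{\hat x}_i=u_i-\rho_i\tilde e_i,\qquad u_i=-g(\alpha_i)(\hat x_i+\tilde\zeta_i),\qquad \tilde\zeta=L\hat x,\qquad \tilde e=\tilde\zeta-\zeta,$$
with $g>0$. The gains $\rho_i$ and $\alpha_i$ are frozen while $\tilde e_i^2$ and $\tilde\zeta_i^2$, respectively, lie in a dead zone around zero.

Take three agents with weights $a_{12}=a_{21}=a$ and $a_{31}=1$. Put $\omega=4\delta(1+2a)g(1)$, and choose
$$\hat x=(4\delta,-4\delta,2\delta),\qquad \hat x-x=\frac{\omega}{2a\rho}(-1,1,-1),\qquad w=(\omega,-\omega,0),$$
with $\alpha_1=\alpha_2=1$ and $\rho_1=\rho_2=\rho$. Then $|\tilde\zeta_i|=8a\delta$ and $|\tilde e_i|=\omega/\rho$ for $i=1,2$. For small $a$ and large $\rho$, these agents never adapt.

Since $\hat x_3+\tilde\zeta_3=0$ and $\tilde e_3=0$, substitution shows that $x$ and $\hat x$ remain constant, whatever the value of $\alpha_3$. Yet $\zeta_3=-2\delta$ for all time.

## Appendix

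**Lemma 6.** *Consider a model, an agent $j\in\mathcal C$ and a rational $h>0$. There exist a step function $\pi_j$ on $[0,h^2]$, with rational breakpoints and values, and a rational $s_j\in(0,h^2)$, with the following properties.*

1. *The zero-state response of $\dot x=Ax+Bu$ to $u_j=\pi_j$ satisfies $|x(h^2)|\le h^2$.*
2. *The zero-state response $y_j^\pi$ of $G_j$ satisfies $\|y_j^\pi\|\le2$ on $[0,h^2]$, and $\|y_j^\pi(s_j)\|>1/2$.*

*Proof:* Let $r$ be the state dimension and put $\sigma=h^2/(r+1)$. Write the characteristic polynomial of $e^{A\sigma}$ as $\sum_{a=0}^rc_a\lambda^{r-a}$, with $c_0=1$. Choose a vector $b$ with $G_jb\not\equiv0$, and apply $u_j=c_ab$ on $[a\sigma,(a+1)\sigma)$.

If $x_\sigma$ is the state after the first step, then by Cayley–Hamilton the final state is
$$\sum_{a=0}^rc_ae^{A\sigma(r-a)}x_\sigma=0 .$$
On the first step, the output of $G_j$ is a nonzero analytic function. Scale the input so that the maximum norm of this output over $[0,h^2]$ is one. Choose a rational $s_j$ at which the norm exceeds $3/4$. A sufficiently close rational approximation of the input values has both properties. ∎

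The next lemma is a form of almost disturbance decoupling with internal stability [18]. We prove the peak-to-peak version that we need.

**Lemma 7.** *Let $(A_0,B_0,C_0)$ be stabilizable and detectable and satisfy one of the rank conditions of Theorem 3. Put $D=I$ in case 1 and $D=B_0$ in case 2. Then the system $\dot x=A_0x+B_0u+Dd$, $y=C_0x$, has internally stabilizing linear controllers that make the peak-to-peak gain from $d$ to $y$ arbitrarily small.*

*Proof:* Choose $F$ and $H$ so that $A_F=A_0+B_0F$ and $A_H=A_0-HC_0$ are Hurwitz. Use the observer (8) for this system with $v=Qr$, where $Q$ is stable and proper. Every such controller is stabilizing. Put $N_0=C_0(sI-A_F)^{-1}B_0$, $\tilde N=C_0(sI-A_H)^{-1}D$ and $f=(1+\mu s)^{-q}$.

In case 1 we have $y=(X+N_0Q)\tilde Nd$, with $X=I+C_0(sI-A_F)^{-1}H$. The matrix $N_0$ has full row rank in the closed right half plane, so it has a rational right inverse $N_0^+$ without poles there. Take $Q=-fN_0^+X$.

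In case 2 we have $y=N_0(\tilde X+Q\tilde N)d$, with $\tilde X=I-F(sI-A_H)^{-1}B_0$. Now $\tilde N$ has a left inverse $\tilde N^+$ of the same kind. Take $Q=-f\tilde X\tilde N^+$.

In both cases $Q$ is proper for a fixed large $q$, and $y=(1-f)Zd$, where $Z$ is stable, strictly proper and independent of $\mu$. The peak-to-peak gain of $(1-f)/s$ is $q\mu$, and that of $sZ$ is finite. Letting $\mu\to0$ proves the claim. ∎
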